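\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}

\newcommand{\norm}[1]{\| {#1} \|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\D}{\mathcal{D}}

\title{On the Singular Values of Hadamard Products: Diagonal Examples
Are Extremal up to a Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belabbas and Wolfe bounded the error of a sparse approximate matrix
product by the trailing eigenvalues of a Hadamard product. The
classical estimates of these eigenvalues from the spectra of the
factors can be too large by an unbounded factor. Here we determine, up
to a universal constant, which singular values $M\odot N$ can have
when the nonzero singular values $\alpha_i$ of $M$ and $\beta_j$ of
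$N$ are prescribed and the size of the matrices is free. For each
entrywise nonnegative matrix $C$ of spectral norm at most one, we
construct positive semi-definite factors whose Hadamard product is
diagonal with entries $\alpha_i\beta_jC_{ij}^2$. We then prove that
the singular values of any Hadamard product are bounded, all at once,
by $229$ times those of one such example. For trailing sums of square
roots of singular values the constant is one. The description extends
to $d$ factors, with a constant depending only on $d$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{A}{product} of two large matrices can be approximated by
keeping a few of its rank-one terms and rescaling
them~\cite{dkm}. One expects few terms to suffice when the singular
values of the factors decay quickly. Belabbas and Wolfe~\cite{bw} gave
a way to quantify this. For $A\in\R^{m\times n}$ and
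$B\in\R^{n\times p}$, the Gram matrix of the $n$ terms is the
Hadamard (entrywise) product $Q=(A^TA)\odot(BB^T)$. Writing $Q=X^TX$,
they showed that $k$ terms, sampled according to the principal minors
of $Q$ and optimally reweighted, satisfy
\begin{equation}
\label{eq:bw}
\mathbb{E}\norm{AB-\widetilde{AB}}\le\sqrt{(n-k)(k+1)}\,\norm{X-X_k}.
\end{equation}
Here $X_k$ is a best rank-$k$ approximation of $X$, so that
$\norm{X-X_k}^2=\sum_{l>k}\lambda_l(Q)$. (We write $\norm{\cdot}$ for
the Frobenius norm and $\norm{\cdot}_2$ for the spectral norm.
Eigenvalues $\lambda_k$ and singular values $\sigma_k$ are listed in
non-increasing order and continued by zeros.)

To apply~\eqref{eq:bw} one has to pass from the spectra of $A$ and $B$
to that of $Q$. The tool used in~\cite{bw} is the weak majorization
\begin{equation}
\label{eq:major}
\sum_{l\le k}\sigma_l(M\odot N)\le\sum_{l\le k}\sigma_l(M)\sigma_l(N);
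\end{equation}
see~\cite{bs} and~\cite[Ch.~5]{hj}. Since it controls leading sums and
not trailing ones, the estimate obtained there for $\norm{X-X_k}$
still contains the unknown $\norm{X_k}$. The other classical estimate,
\begin{equation}
\label{eq:kron}
\sigma_k(M\odot N)\le\sigma_k(M\otimes N),
\end{equation}
holds because $M\odot N$ is a submatrix of the Kronecker product. Even
together, these two inequalities can overestimate $\norm{X-X_k}^2$ by a
factor equal to the rank of $A$ (Section~\ref{sec:conseq}).

We determine how far this step can be improved. We construct a family
of diagonal Hadamard products, and prove that it dominates every
Hadamard product with the same factor spectra up to the constant
$229$. This holds for all spectra and all indices $k$ simultaneously,
with no shift in $k$. The largest value of any monotone homogeneous
function of the singular values is thus determined up to a constant,
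and $\norm{X-X_k}$ is one such function. For instance, if the singular
values of both factors are at most $i^{-\gamma}$, then the largest
possible $\sigma_k(M\odot N)$ has order $k^{-2\gamma}$ for
$0<\gamma<1$ and $(k^{-1}\log k)^{1+\gamma}$ for $\gamma\ge1$.

The closest earlier results that we know are~\eqref{eq:major},
\eqref{eq:kron}, and the refinements of~\eqref{eq:major} by Ando, Horn
and Johnson~\cite{ahj} and by Zhan~\cite{zhan}. These refinements use
row and column lengths, and again concern leading sums. A separate
line of work bounds Hadamard products of positive semi-definite (PSD)
matrices from below; see~\cite{ando,khare} and, recently,
\cite{hlxy,ly}. Our proof borrows from combinatorial optimization. We
exclude oversized assignments before rounding, as Lenstra, Shmoys and
Tardos do in scheduling~\cite{lst}, and we round by the method of Beck
and Fiala~\cite{bf}, with the counting argument of Kir\'aly, Lau and
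Singh~\cite{kls}.

Section~\ref{sec:background} collects the known facts that we need.
Section~\ref{sec:model} introduces the candidate spectra, and
Section~\ref{sec:main} proves that they are attained and that they
dominate all others. Section~\ref{sec:conseq} returns to matrix
products and works out explicit cases.

\section{Norm Bounds Via the Schur Test}
\label{sec:background}

A \emph{nonnegative contraction} is a matrix $C$ with nonnegative
entries and $\norm{C}_2\le1$. Lowering entries toward zero preserves
this property. The Schur test~\cite{schur} and its standard converse
describe such matrices by row and column sums.

\begin{Lemma}
\label{lem:schur}
For a matrix $C$ with nonnegative entries, the following are
equivalent:
\begin{enumerate}
\item[(a)] $\norm{C}_2\le1$;
\item[(b)] there are $\rho_{ij}>0$ with $\sum_jC_{ij}\rho_{ij}\le1$
for all $i$ and $\sum_iC_{ij}/\rho_{ij}\le1$ for all $j$;
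\item[(c)] $C_{ij}^2=x_{ij}y_{ij}$, where $x_{ij},y_{ij}\ge0$,
$\sum_jx_{ij}\le1$ for all $i$, and $\sum_iy_{ij}\le1$ for all $j$.
\end{enumerate}
\end{Lemma}

\begin{IEEEproof}
Assume (a). The Perron--Frobenius theorem, applied to each connected
component of the bipartite graph with weights $C_{ij}$, gives positive
vectors $f,g$ with $Cg\le f$ and $C^Tf\le g$ entrywise. Then (b) holds
with $\rho_{ij}=g_j/f_i$. Given (b), take $x_{ij}=C_{ij}\rho_{ij}$ and
$y_{ij}=C_{ij}/\rho_{ij}$. Given (c), all real vectors $f,g$ satisfy
\[
(f^TCg)^2\le\sum_{ij}f_i^2x_{ij}\sum_{ij}g_j^2y_{ij}
\le\norm{f}^2\norm{g}^2,
\]
which is (a).
\end{IEEEproof}

We also quote two inequalities for complex PSD matrices $F,G$ of the
same order. Drury~\cite{drury}, answering a question of Bhatia and
Kittaneh, proved that
\begin{equation}
\label{eq:drury}
\sigma_k(FG)^{1/2}\le\tfrac12\lambda_k(F+G)\quad\text{for all }k.
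\end{equation}
This matters only for factors that are not PSD. For more than two
factors we use the Araki--Lieb--Thirring inequality~\cite{araki}:
\begin{equation}
\label{eq:alt}
\tr(F^\theta G^\theta)\le\tr\big((F^{1/2}GF^{1/2})^\theta\big),
\quad 0<\theta\le1.
\end{equation}

\section{Spectra of Hadamard Products}
\label{sec:model}

Fix $\alpha_1\ge\dots\ge\alpha_r>0$ and $\beta_1\ge\dots\ge\beta_s>0$,
to be the nonzero singular values of $M$ and $N$. We call a pair
$e=(i,j)$ with $i\le r$ and $j\le s$ a \emph{cell}. Put
$\Lambda_e=\alpha_i\beta_j$, and let $\Lambda$ be the diagonal matrix
with these $rs$ entries.

Two examples with $r=s$ and $\alpha_i=\beta_j=1$ show what can happen.
If $M=N=I_r$, the product has $r$ singular values equal to one. If
instead $M=I_r\otimes E/r$ and $N=E/r\otimes I_r$, where $E$ is the
$r\times r$ matrix of ones, then $M\odot N=r^{-2}I_{r^2}$. The rank has
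grown from $r$ to $r^2$, while the trace has fallen from $r$ to $1$.
In the first example each $\alpha_i$ is spent on one cell. In the
second it is shared among the $r$ cells of row $i$, and each $\beta_j$
among the cells of column $j$.

In general we may give cell $(i,j)$ a share $x_{ij}$ of $\alpha_i$ and
a share $y_{ij}$ of $\beta_j$. By Lemma~\ref{lem:schur}, the possible
products of shares are the squared entries of nonnegative
contractions. We therefore define $\D(\alpha,\beta)$ as the set of
sequences $\mu_1\ge\mu_2\ge\cdots$ obtained by sorting the numbers
\begin{equation}
\label{eq:model}
\alpha_i\beta_jC_{ij}^2,\qquad i\le r,\ j\le s,
\end{equation}
and appending zeros, where $C$ ranges over all $r\times s$ nonnegative
contractions. This leaves two questions:
\begin{description}
\item[Construction]~\\ Is each $\mu\in\D(\alpha,\beta)$ the spectrum
of a Hadamard product?
\item[Domination]~\\ Can a Hadamard product have much larger singular
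values than these?
\end{description}
The first has a short answer. The second is harder, because the
singular vectors of a general product are spread over many cells,
whereas~\eqref{eq:model} ties each singular value to a single cell.

\section{Solving the Construction and Domination Problems}
\label{sec:main}

Both questions are settled by the following result.

\begin{Theorem}
\label{th:main}
Let $\alpha$ and $\beta$ be as above.
\begin{enumerate}
\item[(a)] For each $\mu\in\D(\alpha,\beta)$ there are real PSD
matrices $M,N$ of order $rs+r+s$, with nonzero eigenvalues $\alpha$
and $\beta$, such that $M\odot N$ is diagonal and
$\lambda_k(M\odot N)=\mu_k$ for all $k$.
\item[(b)] For each $\mu\in\D(\alpha,\beta)$ and $n\ge\max(r,s)$ there
are real PSD matrices $M,N$ of order $n$, with nonzero eigenvalues
$\alpha$ and $\beta$, such that $\lambda_k(M\odot N)\ge\mu_k$ for all
$k\le n$.
\item[(c)] For any complex matrices $M,N$ of the same shape, with
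nonzero singular values $\alpha$ and $\beta$, there is
$\mu\in\D(\alpha,\beta)$ such that
\[
\sigma_k(M\odot N)\le229\,\mu_k\quad\text{for all }k.
\]
\end{enumerate}
\end{Theorem}

Let $\mathcal S(\alpha,\beta)$ be the set of singular value sequences
of all the products in (c). Since the entries of $C$ may be lowered
freely, the theorem gives
\[
\D(\alpha,\beta)\subseteq\mathcal S(\alpha,\beta)
\subseteq229\,\D(\alpha,\beta).
\]
We have not optimized the constant, but it cannot be less than $2$.
To see this, let $N=I_{r+1}$ and let $M$ be the orthogonal projector
onto the vectors in $\R^{r+1}$ with zero sum. Then
$\sigma_{r+1}(M\odot N)=r/(r+1)$. Among any $r+1$ cells two lie in the
same row, so $\mu_{r+1}\le1/2$.

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}(a) and (b)]
Let $C$ define $\mu$, and take $x,y$ from Lemma~\ref{lem:schur}(c).
Write $\delta_i$ for a coordinate vector. We build $A$ and $B$ from
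the following pairs, each a column of $A$ and the matching row of $B$:
\begin{align*}
&\big(\sqrt{\alpha_ix_{ij}}\,\delta_i,\
 \sqrt{\beta_jy_{ij}}\,\delta_j^T\big)&&\text{for each cell }(i,j),\\
&\big(\textstyle\sqrt{\alpha_i(1-\sum_jx_{ij})}\,\delta_i,\ 0\big)
 &&\text{for each }i\le r,\\
&\big(0,\ \textstyle\sqrt{\beta_j(1-\sum_iy_{ij})}\,\delta_j^T\big)
 &&\text{for each }j\le s.
\end{align*}
Then $AA^T=\diag(\alpha)$ and $B^TB=\diag(\beta)$, so $M=A^TA$ and
$N=BB^T$ have the required spectra. Two distinct cells differ in $i$
or in $j$, so the corresponding entry of $M$ or of $N$ vanishes. The
last $r+s$ rows and columns of $M\odot N$ are zero. Thus $M\odot N$ is
diagonal with the entries~\eqref{eq:model}, proving (a).

For (b), keep only the $n$ pairs with the largest diagonal entries,
adding zero pairs if there are too few. The resulting $n\times n$
matrices $M_0,N_0$ have ranks at most $r,s$ and satisfy
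$\lambda_i(M_0)\le\alpha_i$ and $\lambda_j(N_0)\le\beta_j$. Raising
their eigenvalues, with the eigenvectors fixed, gives $M\succeq M_0$
and $N\succeq N_0$ with the prescribed spectra. The Schur product
theorem~\cite{schur} yields $M\odot N\succeq M_0\odot N_0$, and the
latter matrix has eigenvalues $\mu_1,\dots,\mu_n$.
\end{IEEEproof}

\subsection{Reduction to One Positive Matrix}

For part (c), we first record the information that we need about $M$
and $N$ in a single matrix indexed by cells.

\begin{Lemma}
\label{lem:H}
For $M,N$ as in Theorem~\ref{th:main}(c), there is a PSD matrix $H$ of
order $rs$ such that:
\begin{enumerate}
\item[(a)] $\sigma_k(M\odot N)\le\lambda_k(H)^2$ for all $k$;
\item[(b)] $H^2\preceq\Lambda$;
\item[(c)] the $r\times s$ array $a_e=(H^2)_{ee}/\Lambda_e$ has all
row and column sums at most one;
\item[(d)] the $r\times s$ array $b_e=H_{ee}/\sqrt{\Lambda_e}$ is a
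nonnegative contraction.
\end{enumerate}
\end{Lemma}

\begin{IEEEproof}
Write $M=U_1^*\diag(\alpha)U_2$ and $N=V_1^*\diag(\beta)V_2$, where
each $U_h$ and $V_h$ has orthonormal rows. Their columns $u_{h\nu}$
and $v_{h\nu}$ have norm at most one. Let $Z_h$ have the columns
$u_{h\nu}\otimes v_{h\nu}$, and put $Y_h=\Lambda^{1/2}Z_h$. Comparing
entries shows that $M\odot N=Y_1^*Y_2$. Take polar decompositions
$Y_h=H_hO_h$, with $H_h=(Y_hY_h^*)^{1/2}=Y_hO_h^*$ and
$\norm{O_h}_2\le1$, and set $H=(H_1+H_2)/2$.

Since $M\odot N=O_1^*H_1H_2O_2$, part (a) follows
from~\eqref{eq:drury}. Next,
\begin{equation}
\label{eq:square}
H^2\preceq\tfrac12(H_1^2+H_2^2)\preceq\Lambda.
\end{equation}
In the first inequality the difference is $(H_1-H_2)^2/4$. The second
holds because $Z_h$ is a submatrix of $U_h\otimes V_h$, so that
$\norm{Z_h}_2\le1$. This proves (b). For $e=(i,j)$ we have
\[
(H_h^2)_{ee}/\Lambda_e=\sum_\nu|(U_h)_{i\nu}|^2\,|(V_h)_{j\nu}|^2 .
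\]
The sum of this expression over $i$, or over $j$, is at most one. With
\eqref{eq:square}, this proves (c).

For (d), let $f,g$ be nonnegative unit vectors, and let $\Theta$ be
diagonal with entries $f_ig_j/\sqrt{\Lambda_{ij}}$. The columns of
$O_h$ have norm at most one, and hence
\begin{align*}
\tr(\Theta H_h)&=\tr(O_h^*\Theta Y_h)\\
&\le\sum_\nu\norm{\diag(f)u_{h\nu}}\,\norm{\diag(g)v_{h\nu}}\\
&\le\norm{\diag(f)U_h}\,\norm{\diag(g)V_h}=1.
\end{align*}
Averaging over $h$ gives $f^Tbg\le1$. As $b$ has nonnegative entries,
$\norm{b}_2\le1$.
\end{IEEEproof}

The lemma already yields an inequality with no loss of constant.

\begin{Theorem}
\label{th:exact}
For $M,N$ as in Theorem~\ref{th:main}(c), there is
$\mu\in\D(\alpha,\beta)$ such that
\[
\sum_{l>k}\sigma_l(M\odot N)^{1/2}\le\sum_{l>k}\mu_l^{1/2}
\quad\text{for all }k\ge0.
\]
For each $k$, the maximum of the left side over matrices of all sizes
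is therefore attained by an example from Theorem~\ref{th:main}(a).
\end{Theorem}

\begin{IEEEproof}
Take $C=b$, so that the $\mu_l^{1/2}$ are the sorted diagonal entries
of $H$. The $k$ largest eigenvalues of $H$ sum to at least as much as
its $k$ largest diagonal entries. Subtract both sums from $\tr H$ and
apply Lemma~\ref{lem:H}(a).
\end{IEEEproof}

\subsection{Assigning Singular Values to Cells}

The diagonal of $H$ averages its eigenvalues, so it need not dominate
them one by one. We shall instead assign the eigenvalues to cells,
first fractionally and then integrally.

\subsubsection{Fractional Assignment}
Call an integer $\ell$ a \emph{level} if $H$ has an eigenvalue in
$[2^\ell,2^{\ell+1})$, and let $n_\ell$ be the number of its
eigenvalues that are at least $2^\ell$. Put
\[
w_{\ell e}=2^{\ell-1}/\sqrt{\Lambda_e}.
\]
This is the value of $C_e$ for which $\Lambda_eC_e^2=4^{\ell-1}$. Call
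the pair $(\ell,e)$ \emph{admissible} if $w_{\ell e}\le1$.

\begin{Lemma}
\label{lem:frac}
Let $\Lambda$ be positive and diagonal, and let $H$ be PSD with
$H^2\preceq\Lambda$. There are $\pi_{\ell e}\in[0,1]$, vanishing on
inadmissible pairs, such that $\sum_e\pi_{\ell e}=n_\ell$ for each
level and
\begin{equation}
\label{eq:moment}
\sum_\ell\pi_{\ell e}w_{\ell e}^\theta\le
\frac{4}{3(2^\theta-1)}\,\frac{(H^\theta)_{ee}}{\Lambda_e^{\theta/2}}
\end{equation}
for each $e$ and each $\theta>0$.
\end{Lemma}

\begin{IEEEproof}
Fix a level $\ell$. Let $P_\ell=VV^*$ be the spectral projector of $H$
for $[2^\ell,\infty)$, where $V$ has $n_\ell$ orthonormal columns. Let
$R$ be the coordinate projector onto the cells that are admissible at
this level. We have $P_\ell\preceq4^{-\ell}H^2\preceq4^{-\ell}\Lambda$,
and $\Lambda_e<4^{\ell-1}$ on the inadmissible cells. Hence
$\norm{(I-R)V}_2^2\le1/4$, and $G=V^*RV\succeq\frac34I$. It follows
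that
\[
RVG^{-1}V^*R\preceq\tfrac43RP_\ell R .
\]
The left side is an orthogonal projector of rank $n_\ell$. Let
$\pi_{\ell e}$ be its diagonal entries. They lie in $[0,1]$, have the
required support and sum, and obey
$\pi_{\ell e}\le\frac43(P_\ell)_{ee}$. Summing a geometric series on
each eigenvector of $H$ gives
\[
\sum_\ell2^{\theta(\ell-1)}P_\ell\preceq(2^\theta-1)^{-1}H^\theta,
\]
and the diagonal entries of this inequality give~\eqref{eq:moment}.
\end{IEEEproof}

\subsubsection{Integral Assignment}
To avoid a shift in the index $k$, the rounding must preserve each
$n_\ell$ exactly. The following weighted form of the argument
in~\cite{bf,kls} does so.

\begin{Lemma}
\label{lem:round}
Let finitely many numbers $\pi_v\in[0,1]$ be partitioned into groups,
each with an integer sum. Let $(c_{uv})$ be a finite nonnegative
matrix with $\sum_uc_{uv}\le d$ for each $v$, where $d>0$. Then there
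are $\xi_v\in\{0,1\}$ with the same group sums such that
\[
\sum_vc_{uv}\xi_v\le\sum_vc_{uv}\pi_v+d\quad\text{for all }u.
\]
\end{Lemma}

\begin{IEEEproof}
Start from $\xi=\pi$ with every $u$ active, and call
$\sum_vc_{uv}\xi_v$ the load of $u$. Repeat the following step while
$F=\{v:0<\xi_v<1\}$ is nonempty. Permanently deactivate each $u$ with
$\sum_{v\in F}c_{uv}(1-\xi_v)\le d$. Summing over the remaining active
indices shows that there are fewer than $\sum_{v\in F}(1-\xi_v)$ of
them. In a group that meets $F$, the fractional coordinates sum to a
positive integer, so at most $\sum_{v\in F}\xi_v$ groups meet $F$. The
two counts total less than $|F|$. Some nonzero vector supported on $F$
therefore preserves all group sums and active loads. Move $\xi$ along
it until a coordinate in $F$ reaches $0$ or $1$.

Each step shrinks $F$, so the process ends. A load is constant while
its index is active. After deactivation it can rise by at most the
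value of $\sum_{v\in F}c_{uv}(1-\xi_v)$ at that time, which is at most
$d$.
\end{IEEEproof}

These three lemmas combine to prove domination.

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}(c)]
Take $H,a,b$ from Lemma~\ref{lem:H}, weights $\rho_e$ for the
contraction $b$ from Lemma~\ref{lem:schur}(b), and $\pi$ from
Lemma~\ref{lem:frac}. For an admissible pair, with $w=w_{\ell e}$,
define the shares
\begin{align*}
x_{\ell e}&=\min\{1,\max\{w\rho_e,\,w^2\}\},\\
y_{\ell e}&=\min\{1,\max\{w/\rho_e,\,w^2\}\}.
\end{align*}
They equal $(w^2,1)$ if $\rho_e<w$, $(1,w^2)$ if $\rho_e>1/w$, and
$(w\rho_e,w/\rho_e)$ otherwise. In every case
$x_{\ell e}y_{\ell e}=w_{\ell e}^2$.

Apply~\eqref{eq:moment} with $\theta=1$ and $\theta=2$. The load of
row $i$ is
\[
\sum_{\ell}\sum_{e\text{ in row }i}\pi_{\ell e}x_{\ell e}
\le\sum_j\Big(\frac43b_{ij}\rho_{ij}+\frac49a_{ij}\Big)\le\frac{16}9 .
\]
The same bound holds for each column, with $y$ in place of $x$. An
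admissible pair contributes to one row and one column, with
coefficients at most one. We may thus apply Lemma~\ref{lem:round} to
the admissible pairs, with $d=2$ and one group for each level. It
produces sets $\Gamma_\ell$ of exactly $n_\ell$ cells whose row and
column loads, summed over all levels, are at most $L=34/9$.

For a cell $e$ in some $\Gamma_\ell$, let $\ell(e)$ be the largest
such level and set $C_e=w_{\ell(e)e}/L$. Set $C_e=0$ elsewhere. The
shares $x_{\ell(e)e}/L$ and $y_{\ell(e)e}/L$ satisfy
Lemma~\ref{lem:schur}(c), so $C$ is a nonnegative contraction. Let
$\mu$ be its sequence.

If $\lambda_k(H)=0$ there is nothing to prove. Otherwise
$2^\ell\le\lambda_k(H)<2^{\ell+1}$ for some level $\ell$, and
$n_\ell\ge k$. Each cell of $\Gamma_\ell$ has
$\Lambda_eC_e^2\ge4^{\ell-1}/L^2$. Consequently
\[
\sigma_k(M\odot N)\le\lambda_k(H)^2<4^{\ell+1}\le16L^2\mu_k,
\]
and $16L^2<229$.
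\end{IEEEproof}

\subsection{More Than Two Factors}

Now let $d\ge2$, and prescribe nonzero singular values $\alpha^t_i$
for each factor $t=1,\dots,d$. A cell is a tuple $e=(e_1,\dots,e_d)$,
and $\Lambda_e=\prod_t\alpha^t_{e_t}$. Let $\D_d$ consist of the
sorted sequences of the numbers $\Lambda_e\prod_tx^t_e$, where
\[
x^t_e\ge0,\qquad\sum_{e:\,e_t=i}x^t_e\le1\quad\text{for all }t,i.
\]

\begin{Theorem}
\label{th:many}
Each $\mu\in\D_d$ is the spectrum of a diagonal Hadamard product of
$d$ real PSD matrices with the prescribed nonzero eigenvalues.
Conversely, for complex matrices $M_1,\dots,M_d$ of the same shape
with the prescribed nonzero singular values, there is $\mu\in\D_d$
such that
\[
\sigma_k(M_1\odot\dots\odot M_d)\le16\,(d\,2^d)^d\mu_k
\quad\text{for all }k.
\]
\end{Theorem}

\begin{IEEEproof}
For the construction, let $M_t$ be the Gram matrix of the vectors
$(\alpha^t_{e_t}x^t_e)^{1/2}\delta_{e_t}$. As before, place unused
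shares on extra indices at which the other factors vanish.

For the converse, write $M_t=U_{t,1}^*\diag(\alpha^t)U_{t,2}$ and form
$Y_1,Y_2$ as in Lemma~\ref{lem:H}, now with $d$-fold tensor products.
Put $Y=[Y_1\ Y_2]/\sqrt2$ and $H=(YY^*)^{1/2}$. By~\eqref{eq:drury}
and the argument for~\eqref{eq:square}, we have $H^2\preceq\Lambda$
and $\sigma_k(M_1\odot\dots\odot M_d)\le\lambda_k(H)^2$.

Fix a nonempty $T\subseteq\{1,\dots,d\}$, let $q=|T|$, and define
$b^T_e=\Lambda_e^{-1/q}(H^{2/q})_{ee}$. Given probability vectors
$f^t$ for $t\in T$, put $F_e=\prod_{t\in T}(f^t_{e_t})^{1/q}$ and
$\Theta=\diag(F_e^q/\Lambda_e)$. By~\eqref{eq:alt} and Jensen's
inequality,
\[
\sum_eb^T_eF_e\le\tr\big((Y^*\Theta Y)^{1/q}\big)
\le\sum_\nu\big((Y^*\Theta Y)_{\nu\nu}\big)^{1/q}.
\]
The diagonal entry belonging to column $\nu$ of $Y_h$ is at most
$\frac12\prod_{t\in T}p^t_{h\nu}$, where
$p^t_{h\nu}=\sum_if^t_i|(U_{t,h})_{i\nu}|^2$ sums to one over $\nu$.
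The arithmetic--geometric mean inequality now gives
$\sum_eb^T_eF_e\le2^{1-1/q}$.

We deduce that there are $\rho^{T,t}_e>0$, for $t\in T$, with
\begin{equation}
\label{eq:rho}
\prod_{t\in T}\rho^{T,t}_e=1,\qquad
\sum_{e:\,e_t=i}b^T_e\rho^{T,t}_e\le2 .
\end{equation}
If $q=1$, take $\rho^{T,t}_e=1$ and let $f^t$ range over the
coordinate vectors. If $q\ge2$, choose $\epsilon>0$ so small that the
maximum $\Phi$ of $\sum_e(b^T_e+\epsilon)F_e$ over the $f^t$ is at
most $2$. A maximizer has no zero coordinate, because $z^{1/q}$ has
infinite slope at zero. The Lagrange conditions there read
$\sum_{e:e_t=i}(b^T_e+\epsilon)F_e=\Phi f^t_i$. Thus
$\rho^{T,t}_e=F_e/f^t_{e_t}$ satisfies~\eqref{eq:rho}.

Take $\pi$ from Lemma~\ref{lem:frac}, and for admissible pairs set
\[
x^t_{\ell e}=\min\Big\{1,\ \max_{T\ni t}\,
w_{\ell e}^{2/|T|}\rho^{T,t}_e\Big\}.
\]
Then $\prod_tx^t_{\ell e}\ge w_{\ell e}^2$. Indeed, this is
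admissibility if all the shares equal one, and otherwise it follows
from~\eqref{eq:rho} for $T=\{t:x^t_{\ell e}<1\}$. For $\theta=2/q$ the
constant in~\eqref{eq:moment} is at most $4q/(3\ln4)\le q$. Hence
\[
\sum_\ell\sum_{e:\,e_t=i}\pi_{\ell e}x^t_{\ell e}
\le\sum_{T\ni t}2|T|=(d+1)2^{d-1}.
\]
Lemma~\ref{lem:round} gives sets $\Gamma_\ell$ of $n_\ell$ cells with
all loads at most $(d+1)2^{d-1}+d\le d\,2^d=:L$. Give each selected
cell the shares of its highest level, divided by $L$, and give the
other cells zero. Each cell of $\Gamma_\ell$ then has value at least
$4^{\ell-1}/L^d$, so $\lambda_k(H)^2\le16L^d\mu_k$ as before.
\end{IEEEproof}

\section{Consequences for Matrix Products}
\label{sec:conseq}

\subsection{The Best Spectral Estimate}

Applying Theorem~\ref{th:main}(b) and (c) to $M=A^TA$ and $N=BB^T$
determines the worst case of the quantity in~\eqref{eq:bw}.

\begin{Corollary}
\label{cor:tail}
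Let $n\ge\max(r,s)$ and $0\le k<n$, and put
\[
\tau=\max_{\mu\in\D(\alpha,\beta)}\ \sum_{k<l\le n}\mu_l .
\]
Over all real $A,B$ with inner dimension $n$ whose squared nonzero
singular values are $\alpha$ and $\beta$,
\[
\tau\le\max\norm{X-X_k}^2\le229\,\tau .
\]
\end{Corollary}

In the examples of Theorem~\ref{th:main}(a), the rank-one terms of
$AB$ are mutually orthogonal. For them $\norm{X-X_k}$ is also the
exact error of the best $k$ terms with the best weights.

Some cases can be solved exactly. Let $r=s$ and $\alpha_i=\beta_j=1$.
Theorem~\ref{th:exact} gives
$\sum_l\sigma_l(X)\le\sum_{ij}C_{ij}\le r$. For $k\ge1$ it follows that
\[
\norm{X-X_k}^2\le\sigma_k(X)\big(r-k\sigma_k(X)\big)\le\frac{r^2}{4k}.
\]
Equality is attained whenever $2k=rh$ for an integer $h\le r$: take
$C$ to be $1/h$ times the biadjacency matrix of an $h$-regular
bipartite graph. For even $r$ and $k=r^2/2$ the maximum is thus $1/2$.
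By contrast, \eqref{eq:major} and~\eqref{eq:kron} both allow $r^2$
eigenvalues equal to $1/r$, whose trailing sum is $r/2$.

For arbitrary spectra, the last singular value that can be nonzero
satisfies the sharp inequality
\[
\sigma_{rs}(M\odot N)\le
\Big(\sum_i\alpha_i^{-1}\Big)^{-1}\Big(\sum_j\beta_j^{-1}\Big)^{-1}.
\]
Indeed, Theorem~\ref{th:exact} with $k=rs-1$ bounds it by $\mu_{rs}$,
and $C$ dominates the rank-one matrix with entries
$(\mu_{rs}/(\alpha_i\beta_j))^{1/2}$. Equality is attained when $C$ is
such a matrix of norm one.

\subsection{Polynomially Decaying Spectra}

Below, $L_k=1+\ln k$, and the constants implied by $\asymp$ and
$O(\cdot)$ depend only on $\gamma$.

\begin{Corollary}
\label{cor:power}
Let $\gamma>0$. Let $S_k$ be the supremum of $\sigma_k(M\odot N)$ over
matrices of all sizes with $\sigma_i(M),\sigma_i(N)\le i^{-\gamma}$
for all $i$. Then
\[
S_k\asymp
\begin{cases}
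k^{-2\gamma},&\gamma<1,\\
(L_k/k)^{1+\gamma},&\gamma\ge1 .
\end{cases}
\]
If $\gamma>1/2$ and $k\ge1$, the supremum of $\norm{X-X_k}^2$ over
$A,B$ of all sizes with $\sigma_i(A)^2,\sigma_i(B)^2\le i^{-\gamma}$
is $\asymp kS_k$.
\end{Corollary}

\begin{IEEEproof}
By Theorem~\ref{th:main} it suffices to estimate $\mu_k$.

Let $\gamma<1$. The choice $C=I$ gives $k^{-2\gamma}$. For the upper
bound, suppose $z=\sqrt{\mu_k}>0$ and take the shares of
Lemma~\ref{lem:schur}(c). Each of the $k$ leading cells has
$i^{-\gamma}x_{ij}\ge z$ or $j^{-\gamma}y_{ij}\ge z$. Row $i$ contains
at most $\lfloor i^{-\gamma}/z\rfloor$ cells of the first kind, and
likewise for columns. Hence
\[
k\le\frac2z\sum_{i\le z^{-1/\gamma}}i^{-\gamma}
\le\frac{2z^{-1/\gamma}}{1-\gamma},
\]
so that $\mu_k=O(k^{-2\gamma})$.

Let $\gamma\ge1$. For an integer $T$, give the cells with $ij\le T$
the shares $x_{ij}=i/T$ and $y_{ij}=j/T$. There are at least
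$\frac12T\ln T$ such cells, and each has value
$(ij)^{1-\gamma}T^{-2}\ge T^{-1-\gamma}$. For $k\ge2$, the choice
$T=\lceil4k/\ln k\rceil$ proves the lower bound; for $k=1$ take $T=1$.

For the upper bound at an index $K$, we may assume that
$\mu_K\ge K^{-1-\gamma}$. Let $(i_k,j_k)$ be the cell of $\mu_k$. As
$C_{ij}\le1$, we have $i_k,j_k\le K^2$ for $k\le K$. Testing $C$ on
the vector $(i^{-1/2})_{i\le K^2}$ on both sides gives
\[
\sum_{k\le K}\sqrt{\mu_k}\,(i_kj_k)^{(\gamma-1)/2}\le1+2\ln K .
\]
At most $T(1+\ln T)$ cells have $ij\le T$, so the $k$th smallest of
the products $i_1j_1,\dots,i_Kj_K$ is at least $k/L_k$. The
rearrangement inequality therefore yields
\begin{equation}
\label{eq:joint}
\sum_{k\le K}\sqrt{\mu_k}\,(k/L_k)^{(\gamma-1)/2}\le1+2\ln K .
\end{equation}
Keeping the terms with $k\ge K/2$ gives
$\mu_K=O((L_K/K)^{1+\gamma})$.

Finally, $k\lambda_{2k}(Q)\le\norm{X-X_k}^2\le\sum_{l>k}S_l$. Since
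our examples are PSD, the last assertion follows.
\end{IEEEproof}

For $\gamma\ge1$, a single pair of matrices cannot stay near $S_k$
over a long range of indices. Applying~\eqref{eq:joint} at $K^2$, with
$K\ge2$, and using $\sum_{k=K}^{K^2}1/k\ge\ln K$, we find that some
$k\in[K,K^2]$ has $\mu_k\le36\,k^{-1-\gamma}L_k^{\gamma-1}$. (If the
assumption behind~\eqref{eq:joint} fails, take $k=K^2$.) At that index
$\sigma_k(M\odot N)=O(S_k/L_k^2)$. The set $\D(\alpha,\beta)$ thus
carries more information than the separate maxima of its terms.

Our results concern the spectrum of $Q$, and do not address the
prefactor $\sqrt{(n-k)(k+1)}$ in~\eqref{eq:bw}. The upper bounds apply
when $B=A^T$, but our examples generally have $M\ne N$, so we do not
claim sharpness under that restriction. The best constant in
Theorem~\ref{th:main}(c) lies between $2$ and $229$ and remains open.

\end{document}
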